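# Tree inequalities for the maximum common edge subgraph problem: new facets, and all facets through the origin for forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximum Common Edge Subgraph Problem (MCES) asks for a graph with as many edges as possible that embeds in two given graphs. Bahiense, Manić, Piva and de Souza obtained facets of its polytope from stars, double stars and odd Hamiltonian subgraphs. We extend the first two classes to pairs of trees of any diameter, under conditions on degrees and chords. For the third class we give a necessary and sufficient facet criterion. When both input graphs are forests, we prove that the projection of the known oriented formulation yields every facet through the origin, so all these facets can be separated in polynomial time. Together with the assignment constraints, they give a bound of at most $(1+\varepsilon)\,\mathrm{opt}+O_\varepsilon(\Delta)$ on forests, where $\Delta$ is the smaller of the two maximum degrees. The earlier facets leave a ratio of at least $5/4$ on arbitrarily large forests of maximum degree two.

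*Keywords:* Maximum common subgraph, polyhedral combinatorics, facets, separation, integrality gap

## 1. Introduction

Placing communicating tasks on a network of processors [2] and comparing two molecules [14] both call for a correspondence between two graphs that preserves many edges. The underlying problem is the following.

**Maximum Common Edge Subgraph Problem (MCES):**
*Given:* two graphs $G$ and $H$.
*Find:* a subgraph of $G$ that is isomorphic to a subgraph of $H$ and has the largest number of edges.

We denote this number by $\mathrm{opt}(G,H)$. Computing it is NP-hard even for two trees [9].

The polyhedral study of the MCES began with Marenco [11]. Bahiense, Manić, Piva and de Souza [1] introduced the polytope $P$ considered here. Their main results are three classes of facets, built from stars, double stars and odd Hamiltonian subgraphs. Further formulations were studied by de Gastines and Knippel [6]. For the closely related graph edit distance, D'Ascenzo, Meffert, Mutzel and Rossi [3,4] showed that a formulation with oriented edge variables dominates the earlier ones.

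For two forests of order $n$, Rautenbach and Werner [13] gave a 4-approximation and an algorithm with additive error $\varepsilon n$. These algorithms are combinatorial and are not analysed against a linear relaxation.

We obtain four results.

- Stars and double stars can be replaced by trees of any diameter that satisfy degree and chord conditions (Theorem 1). Some of these facets cut off points of the oriented relaxation.
- We determine exactly when the inequalities of the third class define facets (Theorem 2). Hamiltonicity is not needed.
- If $G$ and $H$ are forests, one polynomially separable family contains *every* facet through the origin other than nonnegativity (Theorem 3). For a forest $G$, we characterize the graphs $H$ for which this family is complete.
- On forests, these facets and the assignment constraints have an integrality ratio that tends to 1 as $\mathrm{opt}/\Delta\to\infty$ (Theorem 6). The dependence on $\Delta$ cannot be removed.

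Theorems 1 and 2 also show that two facet statements of [1] need an additional hypothesis.

Section 2 recalls the results of [1], and Section 3 projects the oriented formulation. The facets are treated in Section 4 and their strength in Section 5.

**Basic definitions and notations.** Graphs are finite and simple. They need not be connected or have the same order. We write $N(i)$ for the set of neighbors of $i$, $d_G(i)$ for its degree in $G$, and $E(S)$ for the set of edges with both ends in $S$. The smaller of the maximum degrees of $G$ and $H$ is $\Delta$. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. The *top* of a subtree of a rooted forest is its vertex nearest to the root.

## 2. Previous polyhedral study

A *solution* consists of an injective map $\varphi$ from a subset of $V_G$ to $V_H$ and a set of *selected* edges of $G$, each of which is mapped onto an edge of $H$. Its incidence vector $(c,y)$ has $y_{ik}=1$ if $\varphi(i)=k$, and $c_{ef}=1$ if $e$ is selected and mapped onto $f$. These vectors are the binary points of the model of [1]:

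$$\sum_{k\in V_H}y_{ik}\le1,\qquad \sum_{i\in V_G}y_{ik}\le1,\tag{1}$$

$$\sum_{f\in E_H}c_{ij,f}\le\sum_{k\in V_H}y_{ik},\qquad \sum_{e\in E_G}c_{e,kl}\le\sum_{i\in V_G}y_{ik},\tag{2}$$

$$\sum_{j\in N(i)}c_{ij,kl}\le y_{ik}+y_{il},\qquad \sum_{l\in N(k)}c_{ij,kl}\le y_{ik}+y_{jk}.\tag{3}$$

Each constraint is imposed for all values of its free indices. The convex hull of the solutions is $P=P(G,H)$. The empty solution, the single vertex assignments and the single edge assignments show that $P$ is full-dimensional.

Besides (2) and (3), three classes of facets are presented in [1]. Here and below, the roles of $G$ and $H$ may be exchanged. For $I\subseteq N(i)$ and $K\subseteq N(k)$ with $2\le|I|<|K|$, the *star inequality* [1, Theorem 5] is

$$\sum_{j\in I}\sum_{l\in K}c_{ij,kl}\le |I|\,y_{ik}+\sum_{h\in K}y_{ih}.\tag{4}$$

Next, take double stars with central edges $ij\in E_G$ and $kl\in E_H$, and with leaf sets $I,J,K,L$ at $i,j,k,l$. When $1\le|I|,|J|<\min\{|K|,|L|\}$, the inequality of [1, Theorem 7] is

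$$\sum_{(e,f)\ne(ij,kl)}c_{ef}\le |I|(y_{ik}+y_{il})+|J|(y_{jk}+y_{jl})+\sum_{h\in K\cup L}(y_{ih}+y_{jh}),\tag{5}$$

where $e$ and $f$ range over the edges of the two double stars.

Finally, for $S\subseteq V_G$ with $|S|=2p+1\ge3$ and a matching $M$ of $H$, the inequality

$$\sum_{e\in E(S)}\sum_{f\in M}c_{ef}\le p\tag{6}$$

is valid, because the edges mapped into $M$ form a matching. According to [1, Theorem 8], it defines a facet if $G[S]$ is Hamiltonian, $M$ is maximal and $|M|\ge p+1$.

The separation routines of [1] treat special cases of (4), and (6) for $p\le2$.

## 3. The oriented formulation and its projection

The formulation of [3] distinguishes the two ways of mapping one edge onto another. For $ij\in E_G$ and $kl\in E_H$, the variable $z_{ik,jl}=z_{jl,ik}$ indicates that $ij$ is selected with $i\mapsto k$ and $j\mapsto l$. Thus

$$c_{ij,kl}=z_{ik,jl}+z_{il,jk},\tag{7}$$

and for all $i\in V_G$ and $k\in V_H$,

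$$\sum_{l\in N(k)}z_{ik,jl}\le y_{ik}\quad(j\in N(i)),\qquad \sum_{j\in N(i)}z_{ik,jl}\le y_{ik}\quad(l\in N(k)).\tag{8}$$

Let $\widehat Q$ be the cone of nonnegative vectors $(z,y)$ satisfying (8). Let $Q=Q(G,H)$ be its image in $(c,y)$-space under (7). Clearly $P\subseteq Q$.

Choose nonnegative multipliers $s_{ik}^j$ and $t_{ik}^l$ for the two kinds of constraints in (8), and put
$$w_{ik,jl}=s_{ik}^j+t_{ik}^l+s_{jl}^i+t_{jl}^k .$$
The associated *cover inequality* is

$$\sum_{ij\in E_G}\sum_{kl\in E_H}\min\{w_{ik,jl},w_{il,jk}\}\,c_{ij,kl}\le\sum_{i,k}\Big(\sum_{j\in N(i)}s_{ik}^j+\sum_{l\in N(k)}t_{ik}^l\Big)y_{ik}.\tag{9}$$

**Lemma 1.** *An inequality $ac\le by$ is valid for $Q$ if and only if it is the sum of a cover inequality and nonnegative multiples of nonnegativity constraints. Over nonnegative points, cover inequalities can be separated in polynomial time.*

**Proof.** Substitute (7) into $ac\le by$. By Farkas' lemma, the result is valid for $\widehat Q$ exactly when there are $s,t\ge0$ with
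$$a_{ij,kl}\le w_{ik,jl},\qquad a_{ij,kl}\le w_{il,jk},\qquad b_{ik}\ge\sum_j s_{ik}^j+\sum_l t_{ik}^l .$$
This is the first assertion. Given $(c,y)\ge0$, maximize $ac-by$ over these constraints and $0\le s,t\le1$. This linear program has polynomial size. Its value is positive exactly when some cover inequality is violated, and in that case an optimal pair $s,t$ gives one. □

## 4. Valid inequalities and facets of the polytope $P$

We begin with a common extension of (4) and (5). Let $T\subseteq G$ and $U\subseteq H$ be trees with at least two edges each. A vertex of either tree is *inner* if it is not a leaf. An edge of the tree is *inner* if both its ends are inner, and *pendant* otherwise.

Let $A$ and $B$ be the sets of inner vertices of $T$ and $U$, and let $\Lambda$ be the set of leaves of $U$. For $u\in A$, let $\ell(u)$ be the number of leaves attached to $u$ in $T$. For $h\in\Lambda$, let $\hat h$ be its neighbor in $U$. A *sibling edge* is an edge $hh'$ of $H$ with $h,h'\in\Lambda$ and $\hat h=\hat h'$.

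Define $\mathcal C$ to consist of

- the pairs $(e,f)\in E_T\times E_U$ in which $e$ and $f$ are not both inner, and
- the pairs $(e,f)$ in which $e$ is an inner edge of $T$ and $f$ is a sibling edge.

**Theorem 1.** *The tree inequality*

$$\sum_{(e,f)\in\mathcal C}c_{ef}\le\sum_{u\in A}\Big(\ell(u)\sum_{k\in B}y_{uk}+\sum_{h\in\Lambda}y_{uh}\Big)\tag{10}$$

*is valid for $P$. It defines a facet if the following conditions hold:*

*(i) every edge of $G[A]$ belongs to $T$, and every edge of $H[B]$ belongs to $U$;*

*(ii) $\ell(u)<d_U(k)$ for all $u\in A$ and $k\in B$;*

*(iii) $T$ is a star, or $U$ is an induced subgraph of $H$, or $1\le\ell(u)\le d_U(k)-2$ for all $u\in A$ and $k\in B$.*

Note: for induced trees, and in particular when $G$ and $H$ are forests, only (ii) has to be checked.

**Proof.** We first prove validity. Fix a solution. For $k\in B$, let $S_k$ be the set of vertices of $A$ mapped to leaves attached to $k$. Consider the pairs $(e,f)\in\mathcal C$ with $c_{ef}=1$.

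If $e$ has an end in $S_k$, then both its ends lie in $S_k\cup\varphi^{-1}(k)$. Since $T$ is acyclic, there are at most $|S_k|$ such edges. If $e$ has no end in any $S_k$, then $e$ is pendant and its inner end $u$ is mapped into $B$. Each such $u$ accounts for at most $\ell(u)$ edges. Adding these bounds gives (10).

Now assume (i)–(iii), and let $F$ be the face defined by (10). It contains the origin. It is proper, since a single assignment from $A$ to $\Lambda$ is not in $F$. Let $\pi c=\beta y$ hold on $F$. We show that this equation is a multiple of the one given by (10).

To *complete* an assignment $u\mapsto k$ means the following.

- If $u\in A$ and $k\in B$, map the leaves attached to $u$ to distinct $U$-neighbors of $k$, and select their edges. By (ii), any one prescribed neighbor of $k$ can be avoided.
- If $u\in A$ and $k\in\Lambda$, choose a $T$-neighbor $w$ of $u$, map it to $\hat k$ and select $uw$. If $w\in A$, also complete $w\mapsto\hat k$ avoiding $k$. We call this completing *through* $w$.
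- In all other cases, do nothing.

A completed assignment lies in $F$. So does the union of two completed assignments that are vertex-disjoint in both graphs. Moreover, $\beta_{uk}=0$ whenever $y_{uk}$ has coefficient zero in (10), since the single assignment $u\mapsto k$ is then in $F$.

*Pairs in $\mathcal C$.* Let $e$ be a pendant edge at $u\in A$, and let $f,f'$ be distinct edges of $U$ at $k\in B$. Complete $u\mapsto k$ so that $e$ is mapped onto $f$ and $f'$ is unused. Moving $e$ to $f'$ gives $\pi_{ef}=\pi_{ef'}$. Since $U$ is connected, for pendant $e$ the value $\pi_{ef}$ does not depend on $f\in E_U$.

Next, let $h\in\Lambda$ and let $e=uw\in E_T$ with $u\in A$. Complete $u\mapsto h$ through $w$. Removing $u$ and $e$ leaves a point of $F$, so $\pi_{e,h\hat h}=\beta_{uh}$. Since $T$ is connected, $\pi_{e,h\hat h}$ does not depend on $e\in E_T$.

Consequently there is a number $\alpha$ such that $\pi_{ef}=\alpha$ on $\mathcal C\cap(E_T\times E_U)$ and $\beta_{uh}=\alpha$ on $A\times\Lambda$. Completing $u\mapsto k$ gives $\beta_{uk}=\ell(u)\alpha$ on $A\times B$.

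Suppose that $e=uv$ is inner and $f=hh'$ is a sibling edge. Then the third alternative of (iii) holds, so $u\mapsto h$ can be completed through a leaf. Adding $v\mapsto h'$ and selecting $e$ keeps the point in $F$. Hence $\pi_{ef}=\beta_{vh'}=\alpha$.

*Pairs outside $\mathcal C$.* Let $e=uv$ and $f=kl$ with $(e,f)\notin\mathcal C$. It suffices to find a point of $F$ that maps the ends of $e$ onto those of $f$. Such a point stays in $F$ whether or not $e$ is selected, so $\pi_{ef}=0$.

If $e$ has no end in $A$, map only its two ends. Assume therefore that $u\in A$.

Suppose first that an end of $f$, say $l$, is outside $U$. If $v\notin A$, take $u\mapsto l$ and $v\mapsto k$. If $v\in A$, take $v\mapsto l$ and complete $u\mapsto k$, going through a neighbor other than $v$ if $k\in\Lambda$.

Now let $k,l\in V_U$. We take $u\mapsto k$ and $v\mapsto l$, naming the ends of $f$ as indicated in each case.

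1. *The edge $e$ is not in $T$.* Then $v\notin A$ by (i). If $f$ has an end $k\in B$, complete $u\mapsto k$ avoiding $l$. Otherwise $k,l\in\Lambda$, so $U$ is not induced and (iii) gives $\ell(u)\ge1$. Complete $u\mapsto k$ through a leaf. Neither completion uses $v$.

2. *The edge $e$ is pendant.* Then $f\notin E_U$, and by (i) we may assume $k\in\Lambda$. Note that $l\ne\hat k$. Complete $u\mapsto k$ through some $w\ne v$. If $w\in A$, the third alternative of (iii) holds, so the completion of $w\mapsto\hat k$ can avoid both $k$ and $l$.

3. *The edge $e$ is inner and $f\in E_U$.* Then $f$ is inner. Complete $u\mapsto k$ avoiding $l$, and $v\mapsto l$ avoiding $k$. The two completions are disjoint because $U$ has no triangle.

4. *The edge $e$ is inner and $f\notin E_U$.* The third alternative of (iii) holds, and again we may assume $k\in\Lambda$ and $l\ne\hat k$. Complete $u\mapsto k$ through a leaf. If $l\in B$, complete $v\mapsto l$ avoiding $\hat k$; this does not use $k$. If $l\in\Lambda$, then $\hat l\ne\hat k$ because $f$ is not a sibling edge, and we complete $v\mapsto l$ through a leaf.

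Thus $(\pi,\beta)$ is $\alpha$ times the coefficient vector of (10). □

For two stars, Theorem 1 gives exactly the facets (4). For the double stars of (5) with $I\cap J=K\cap L=\emptyset$, conditions (i)–(iii) hold. Inequality (10) is then (5) with an additional term $c_{ij,f}$ for each $f\in E(K)\cup E(L)$. In this case, therefore, (5) defines a facet if and only if both $K$ and $L$ are stable sets. This condition is missing from [1, Theorem 7].

The sibling terms take (10) beyond the oriented formulation. Let $T$ be a path $u'uvv'$. Let $U$ be a star with center $k$ and at least three leaves, two of which, $h$ and $h'$, are adjacent in $H$. Then (10) defines a facet. Give the value $1/2$ to
$$y_{u'k},\ y_{uh},\ y_{vh'},\ y_{v'k},\ z_{u'k,uh},\ z_{uh,vh'},\ z_{vh',v'k},$$
and zero to all other variables $y$ and $z$. This point satisfies (1) and (8), but the two sides of (10) are $3/2$ and $1$.

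We turn to (6). We use the following form of a theorem of Pulleyblank and Edmonds [12]: in a 2-connected factor-critical graph on $2p+1\ge3$ vertices, the incidence vectors of the matchings with $p$ edges span the whole edge space.

**Theorem 2.** *Inequality (6) defines a facet of $P$ if and only if*

*(i) $G[S]$ is 2-connected and factor-critical;*

*(ii) $M$ is a maximal matching and $|M|\ge p+1$; and*

*(iii) if $|M|=p+1$, then $S$ meets every edge of $G$, or no edge of $H$ joins two different edges of $M$.*

**Proof.** Let $F$ be the face defined by (6). Its solutions select a $p$-edge matching of $G[S]$ and map it into $M$.

For necessity, we show that if a condition fails, then $F$ is empty or satisfies an equation not proportional to the one given by (6).

- If $G[S]-v$ has no perfect matching for some $v\in S$, then $\sum_k y_{vk}=1$ on $F$.
- Suppose that $G[S]$ is factor-critical, and hence connected, but has a cut vertex $v$. Let $W$ be the vertex set of a component of $G[S]-v$. Both $W\cup\{v\}$ and $S\setminus W$ have odd size. So every solution in $F$ has exactly $|W|/2$ selected edges of $E(W\cup\{v\})$ mapped into $M$.
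- If $|M|<p$, then $F$ is empty. If $|M|=p$, then $\sum_i y_{ik}=1$ on $F$ for every $k$ covered by $M$.
- If an edge $f$ meets no edge of $M$, then $c_{ef}=0$ on $F$ for all $e\in E(S)$.
- If (iii) fails, take an edge $e$ disjoint from $S$ and an edge $f$ joining two edges of $M$. Mapping $e$ onto $f$ leaves only $p-1$ edges of $M$ available, so $c_{ef}=0$ on $F$.

For sufficiency, note that $F$ is nonempty and misses the origin. Let $\pi c+\beta y=\pi_0$ hold on $F$. Given $i$ and $k$, a $p$-edge matching of $G[S]$ missing $i$ can be mapped onto $p$ edges of $M$ missing $k$. Adding $i\mapsto k$ shows that $\beta_{ik}=0$.

Let $(e,f)\notin E(S)\times M$. As before, $\pi_{ef}=0$ follows once some point of $F$ maps $e$ onto $f$. There are three cases.

- If $e$ is disjoint from $S$, then by (ii) and (iii) at least $p$ edges of $M$ are disjoint from $f$. Map a $p$-edge matching of $G[S]$ onto $p$ of them.
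- If $e=uv$ with $u\in S$ and $f\in M$, then $v\notin S$. Map a perfect matching of $G[S]-u$ into $M\setminus\{f\}$.
- If $e=uv$ with $u\in S$ and $f=kl\notin M$, we may assume by maximality that $M$ covers $k$. Take a $p$-edge matching of $G[S]$ that covers $u$ and misses $v$. Map it onto edges of $M$ that miss $l$, with $u\mapsto k$, and add $v\mapsto l$.

By the theorem of Pulleyblank and Edmonds, each $e\in E(S)$ lies in a $p$-edge matching of $G[S]$. Since $|M|\ge p+1$, the image of $e$ can be moved between any two edges of $M$ while the images of the other $p-1$ edges stay fixed. Thus $\pi_{ef}=\pi_e$ is independent of $f\in M$. The vector $(\pi_e-\pi_0/p)_{e\in E(S)}$ is orthogonal to every $p$-edge matching of $G[S]$, so it is zero. □

Every odd Hamiltonian graph satisfies (i). So do non-Hamiltonian graphs, such as two vertices joined by internally disjoint paths of lengths 2, 3 and 3.

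Condition (iii) is absent from [1, Theorem 8] and does not follow from the hypotheses there. It fails when $G$ is a triangle $S$ with a pendant path of two edges, $H$ is the path $12345$, and $M=\{12,34\}$.

Inequalities (2)–(5) and (10) are all tight at the origin. The facets of $P$ through the origin correspond to the facets of $\operatorname{cone}(P)$, the cone generated by $P$. We now describe this cone for forests.

A *piece* is a solution whose selected edges form a tree spanning the domain of $\varphi$. We regard it both as a subtree of $G$ and as a subtree of $H$. The next proof is a polyhedral counterpart of the matching-based dynamic programs for subtrees that go back to Edmonds and Matula (see [13]).

**Theorem 3.** *Let $G$ be a forest. Then $\operatorname{cone}(P)=Q$ if and only if every path of $G$ has fewer edges than every cycle of $H$. In that case, and in particular when $H$ is a forest:*

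*(a) every point of $Q$ is a nonnegative combination of pieces;*

*(b) every facet of $P$ through the origin is defined by a nonnegativity constraint or a cover inequality.*

**Proof.** Assume the condition on paths and cycles, and let $0\ne(z,y)\in\widehat Q$. Whenever $y_{ik}>0$, the matrix $(z_{ik,jl}/y_{ik})_{j\in N(i),\,l\in N(k)}$ has row and column sums at most 1. It is therefore a convex combination, with positive coefficients, of matchings between $N(i)$ and $N(k)$. Fix such a combination and call its matchings *admissible at $(i,k)$*. Each of them covers every row and column whose sum is 1.

Choose $(i_0,k_0)$ with $y_{i_0k_0}>0$, and root the component of $i_0$ at $i_0$. Put $\varphi(i_0)=k_0$ and choose a matching $\mu_{i_0}$ admissible at $(i_0,k_0)$.

Suppose that $\varphi(i)=k$ and $\mu_i$ have been defined. For each $(j,l)\in\mu_i$ such that $j$ is a child of $i$, put $\varphi(j)=l$. Since $0<z_{ik,jl}\le y_{jl}$, some matching admissible at $(j,l)$ contains $(i,k)$. Take it as $\mu_j$.

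This process yields a subtree $T$ of $G$ with
$$\mu_i=\{(j,\varphi(j)):ij\in E_T\}\qquad\text{for all }i\in V_T .$$
Hence $\varphi$ maps each path of $T$ to a walk that never immediately reverses an edge. If two vertices had the same image, the image of the path between them would contain a cycle no longer than that path. This is excluded, so $(T,\varphi)$ is a piece.

Let $(z',y')$ be its oriented incidence vector. Its support is contained in that of $(z,y)$. A constraint (8) at $(i,k)$ that is tight for $(z,y)$ is also tight for $(z',y')$: either $y'_{ik}=0$ and both sides vanish, or $\mu_i$ covers the corresponding row or column.

We can therefore subtract a positive multiple of $(z',y')$ and remain in $\widehat Q$. Subtracting the largest such multiple strictly enlarges the set of tight constraints, nonnegativity included. After finitely many repetitions we reach zero. This proves (a) and $\operatorname{cone}(P)=Q$.

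By Lemma 1, an inequality defining a facet of this full-dimensional cone is a sum of a cover inequality and multiples of nonnegativity constraints. Each nonzero summand must define the same facet, which gives (b).

Conversely, suppose that $G$ has a path $v_0\dots v_g$ and $H$ has a cycle $k_0\dots k_g$ with $k_g=k_0$. Set all $y_{v_ak_a}$ and all $c_{v_{a-1}v_a,k_{a-1}k_a}$ to 1, and all other coordinates to zero. This point belongs to $Q$.

A solution whose support is contained in the support of this point cannot use both $v_0$ and $v_g$. Counting edges in each of its components shows that it satisfies
$$\sum_{e,f}c_{ef}\le\sum_{a=1}^{g-1}y_{v_ak_a}.$$
At our point the two sides are $g$ and $g-1$. Hence the point is not in $\operatorname{cone}(P)$. □

The theorem also has a consequence for unrestricted input graphs.

**Corollary 4.** *Let $G$ and $H$ be arbitrary, and let $ac\le by$ be valid for $P$. Suppose that all pairs $(e,f)$ with $a_{ef}>0$ lie in $E_{G_0}\times E_{H_0}$ for some spanning forests $G_0\subseteq G$ and $H_0\subseteq H$. Then the inequality is implied by the cover inequalities and nonnegativity.*

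**Proof.** Given $(c,y)\in Q$, obtain $c^0$ by setting the coordinates of $c$ outside $E_{G_0}\times E_{H_0}$ to zero. Then $(c^0,y)\in Q(G_0,H_0)=\operatorname{cone}(P(G_0,H_0))$. Hence $ac\le ac^0\le by$, and Lemma 1 applies. □

Thus, for a nonnegative point, one linear program either finds a valid cut or certifies all such inequalities, for all choices of the two forests at once. These include every inequality (4), and every inequality (10) without sibling terms.

## 5. Strength of the relaxation

We first show that the facets recalled in Section 2 leave a constant gap on forests.

**Proposition 5.** *For every $m\ge1$ there are two forests of maximum degree two, on $6m$ vertices each, with $\mathrm{opt}=2m$, such that (1)–(3) and all facets of the forms (4)–(6) admit a nonnegative point of value $5m/2$.*

**Proof.** Let $G$ consist of $2m$ paths with two edges. Let $H$ consist of $m$ paths with three edges and $2m$ isolated vertices. At most two edges of each path of $H$ can be used, and this is attainable, so $\mathrm{opt}=2m$. Facets (4) and (5) require a vertex of degree at least three, and facets (6) require a cycle. None of them occurs.

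Put $\theta=1/(8m)$. For nonisolated $k$, set $y_{ik}=2\theta$ if $i$ has degree two and $y_{ik}=\theta$ if $i$ is a leaf. For isolated $k$, set $y_{ik}=2\theta$ if $i$ is a leaf and $y_{ik}=0$ otherwise. Set $c_{ef}=\theta$ if $f$ is the middle edge of a path, and $c_{ef}=2\theta$ otherwise.

Then (1) holds with equality, and the left sides in (2) are at most 1. The first inequality in (3) reads at worst $4\theta\le4\theta$ or $2\theta\le2\theta$, and the second at worst $3\theta\le3\theta$. The value is $4m\cdot m\cdot5\theta=5m/2$. □

The tree facets close this gap. Apply (10) with the roles of the graphs exchanged, taking for $T$ a three-edge path of $H$ and for $U$ a two-edge path of $G$. Summing over all such pairs and using (1) gives $\sum c_{ef}\le2m$.

Let $\mathrm{lp}(G,H)$ be the maximum of $\sum c_{ef}$ over the points of $Q$ that satisfy (1). This is the value of the oriented relaxation. For forests, by Theorem 3, it is also the bound given by (1) and all facets through the origin.

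**Theorem 6.** *For every $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon=2^{O(\varepsilon^{-3})}$ such that all forests $G$ and $H$ satisfy*

$$\mathrm{opt}(G,H)\le\mathrm{lp}(G,H)\le(1+\varepsilon)\,\mathrm{opt}(G,H)+C_\varepsilon\Delta .\tag{11}$$

The error term does not depend on the number of vertices. The proof needs two lemmas. The first is a weighted version of the cutting into star-like trees used in [10,13], where small trees are also counted by isomorphism type.

**Lemma 2.** *Let a rooted forest have edge weights in $[0,1]$ with total $W$, and let $r>0$. One can delete edges of total weight at most $W/r$ so that, if the top of every remaining component is removed, each resulting component has weight less than $r$.*

**Proof.** Process the nonroot vertices from the leaves upward. At $v$, delete the edge to its parent if the edges still connected to $v$ from below have weight at least $r$. Each deletion costs at most 1 and detaches a final component of weight at least $r$. If the parent edge of $v$ survives, the weight remaining below $v$ is less than $r$. □

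The second lemma is the patching technique for budgeted matchings [7,8], and we include its proof. It uses a theorem of Stromquist and Woodall [15]: given $n$ finite nonatomic measures on an interval and $\alpha\in[0,1]$, some union of at most $n$ intervals carries an $\alpha$ fraction of each measure.

**Lemma 3.** *Let $\lambda$ be a fractional matching of a bipartite multigraph. Suppose each edge $e$ has a vector $d_e\in\mathbb R^D$ with $\|d_e\|_\infty\le\kappa$. Then some matching $X$ satisfies*
$$\Big\|\sum_{e\in X}d_e-\sum_e\lambda_ed_e\Big\|_\infty\le16D^2\kappa .$$

**Proof.** Write $d(X)=\sum_{e\in X}d_e$. By integrality of the bipartite matching polytope and Carathéodory's theorem, $\sum\lambda_ed_e$ is a convex combination of at most $D+1$ vectors $d(X)$. It suffices to approximate $(1-\alpha)d(X_0)+\alpha d(X_1)$ within $16D\kappa$ for any two matchings $X_0,X_1$, and to do this at most $D$ times.

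List the edges of $X_0\triangle X_1$ component by component, in order along each path or cycle, and give them consecutive closed unit intervals. On the interval of $e$, put the density $d_e$ if $e\in X_1$ and $-d_e$ if $e\in X_0$. Apply the theorem of Stromquist and Woodall to the positive and negative parts of all coordinates. We obtain a union $Z$ of at most $2D$ intervals over which the density integrates to $\alpha(d(X_1)-d(X_0))$.

Call an edge *cut* if its interval contains an endpoint of $Z$. At most $8D$ edges are cut. Take $X_0\cap X_1$, the uncut edges of $X_1\setminus X_0$ inside $Z$, and the uncut edges of $X_0\setminus X_1$ outside $Z$. Two of these edges can meet only if they are the first and last edges of a cycle containing a cut edge. Discard the first edge of each such cycle. The result is a matching. Each cut or discarded edge contributes at most $\kappa$ to the error, for a total of at most $16D\kappa$. □

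**Proof (of Theorem 6).** Only the second inequality needs proof, and we may assume $\Delta\ge1$. Put
$$L=\mathrm{lp}(G,H),\qquad r=\lceil14/\varepsilon\rceil,\qquad R=4r^3 .$$
By Theorem 3(a), an optimal point is a combination of pieces $q$ with weights $\lambda_q\ge0$. Writing $|q|$ for the number of edges of $q$, its *value* is $\sum\lambda_q|q|=L$. By (1), the pieces containing any given vertex of $G$ or $H$ have total weight at most 1.

We will choose the large pieces jointly for the two forests. The small pieces will be sampled separately in each forest and then paired by isomorphism type.

*Step 1: cutting.* Deleting an edge of a piece splits it into two pieces, each of which keeps the original weight. Identical pieces arising in this way are treated as distinct.

Root all components of $G$ and $H$, and give each edge the total weight of the pieces using it. Apply Lemma 2 to both forests, and delete the chosen edges from the pieces as well. Call the tops of the remaining components *hubs*. The components left after removing the hubs are *cells*.

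Next apply Lemma 2, with unit weights, to each piece rooted at its top in $G$. Apply it again to each resulting piece rooted at its top in $H$. Finally, discard the pieces without edges and multiply all weights by $1-1/r$.

The four rounds of cutting and the scaling each cost at most $L/r$. The new value $L'$ thus satisfies $(1-5/r)L\le L'\le L$. In each forest we have the following properties.

- **(P1)** The pieces containing a given vertex have total weight at most $1-1/r$.
- **(P2)** Each piece contains exactly one hub or lies in a cell. For a cell $C$, the value $\omega_C=\sum_{q\subseteq C}\lambda_q|q|$ is less than $r$.
- **(P3)** Each piece has at most $r\Delta$ edges. A piece containing a hub meets at most $\Delta$ cells and has at most $r$ vertices in each.

For (P3), note that a piece has maximum degree at most $\Delta$, and that a hub belonging to a piece is its top. The bounds are preserved by further splitting.

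Call $q$ *large* if $|q|\ge R$ and *small* otherwise, and write $L'=L_{\rm large}+L_{\rm small}$ accordingly. The *type* of a small piece is its isomorphism class as a tree. There are $m\le4^R$ possible types. Let $u_q\in\mathbb R^m$ be the unit vector of the type of $q$ if $q$ is small, and let $u_q=0$ if $q$ is large. Put $\nu=\sum_q\lambda_qu_q$.

*Step 2: sampling in a cell.* We describe the construction in $G$; the one in $H$ is the same. Let $\mathcal F$ consist of the pieces containing a hub and the small pieces lying in cells. For a vertex $v$ in a cell, let $a_v$ be the total weight of the members of $\mathcal F$ that contain $v$ but do not have top $v$.

Each such $v$ independently *proposes* at most one small piece with top $v$, choosing $q$ with probability $\lambda_q/(1-a_v)$. By (P1), these probabilities sum to at most 1, and each is at most $r\lambda_q$.

A *state* $\sigma$ of a cell $C$ is either $\emptyset$ or a piece that contains a hub and meets $C$. Given $\sigma$, scan $C$ downward. *Accept* the proposal of $v$ unless $v$ belongs to $\sigma$ or to a piece already accepted. If two subtrees intersect, one contains the top of the other. The accepted pieces are therefore disjoint from each other and from $\sigma$.

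Let $b(C,\sigma)$ be the expected sum of $u_q$ over the accepted pieces. Its coordinates lie between 0 and $r\omega_C\le r^2$.

Suppose for a moment that the state is random and independent of the proposals, with each nonempty state $q$ having probability $\lambda_q$. This is possible because all these states contain the same hub. We claim that every small piece $q\subseteq C$ is then accepted with probability exactly $\lambda_q$.

Use induction on the depth of the top $v$ of $q$. Each member of $\mathcal F$ that contains $v$ and has a higher top occurs, as the state or as an accepted piece, with probability equal to its weight. These events are mutually exclusive and independent of the proposal of $v$. Hence $v$ is free with probability $1-a_v$, and the claim follows.

Put $b^G=\sum_C b(C,\emptyset)$. For a piece $q$ containing a hub of $G$, define
$$d^G_q=u_q+\sum_{C\text{ met by }q}\big(b(C,q)-b(C,\emptyset)\big),$$
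and let $d^G_q=0$ for all other pieces. Define $b^H$ and $d^H_q$ in the same way. Summing the claim over the cells gives

$$b^G+\sum_q\lambda_qd^G_q=\nu=b^H+\sum_q\lambda_qd^H_q.\tag{12}$$

By (P3), the numbers $|q|$, $\|d^G_q\|_\infty$ and $\|d^H_q\|_\infty$ are all at most $\kappa=2r^2\Delta$.

*Step 3: choosing the large pieces and the states.* Form a bipartite multigraph with the hubs and cells of $G$ on one side and those of $H$ on the other. Its edges and their vectors are as follows.

- A large piece $q$ joins its hub or cell in $G$ to its hub or cell in $H$, as given by (P2). Its vector is $(|q|,d^G_q,d^H_q)$.
- A small piece $q$ containing a hub of $G$ joins that hub to a new node on the other side. Its vector is $(0,d^G_q,0)$.
- A small piece $q$ containing a hub of $H$ joins that hub to a new node on the other side. Its vector is $(0,0,d^H_q)$.

A small piece may thus give two edges. Give each edge the weight of its piece. The total weight at a hub or a new node is at most 1 by (P1), and at a cell it is at most $r/R$ by (P2). So this is a fractional matching.

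Let $X$ be the matching given by Lemma 3. Its error in each coordinate is at most
$$\eta=16(2m+1)^2\kappa .$$
In each forest, $X$ chooses at most one piece at each hub and at most one large piece inside each cell. The total number $Y$ of edges in the chosen large pieces satisfies $Y\ge L_{\rm large}-\eta$.

As the state of a cell, take the piece chosen at the hub of its component if that piece meets the cell, and $\emptyset$ otherwise. Run the sampling of Step 2 in every cell. Let $\mathcal S^G$ consist of the pieces accepted in $G$ and the small pieces chosen at hubs of $G$. Let $n^G_\tau$ count its members of type $\tau$. By (12), $|\mathbb E\,n^G_\tau-\nu_\tau|\le\eta$.

The cells contribute independently to $n^G_\tau$. The contribution of $C$ is at most the number $W_C$ of proposals in $C$. This is a sum of independent binary variables with $\mathbb E\,W_C\le r\omega_C\le r^2$. Hence
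$$\operatorname{Var}n^G_\tau\le\sum_C\mathbb E\,W_C^2\le\sum_C r\omega_C(1+r^2)\le2r^3L,$$
and therefore

$$\mathbb E\,|n^G_\tau-\nu_\tau|\le\eta+\sqrt{2r^3L}.\tag{13}$$

The same holds for the corresponding family $\mathcal S^H$ and its counts $n^H_\tau$.

*Step 4: assembling a common subgraph.* For each type $\tau$, form $\min\{n^G_\tau,n^H_\tau\}$ disjoint pairs, each consisting of a member of $\mathcal S^G$ and a member of $\mathcal S^H$ of that type. Let $\Phi$ be the disjoint union of one tree for each pair and one tree for each chosen large piece. It has edge-preserving maps to $G$ and to $H$. By (13),
$$\mathbb E\,|E_\Phi|\ge Y+L_{\rm small}-2Rm\big(\eta+\sqrt{2r^3L}\big).$$

Call a cell *occupied* if a chosen large piece lies inside it. Pieces at different hubs are disjoint, and accepted pieces avoid each other and the state of their cell. So the two maps can fail to be injective only in occupied cells. For every occupied cell of either forest, delete from $\Phi$ all vertices mapped into it, except those of the occupying piece. What remains is a common subgraph of $G$ and $H$.

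For one occupied cell $C$, the piece chosen at its hub loses at most $r$ edges, by (P3). The pieces accepted in $C$ have at most $r\omega_C\le r^2$ edges in expectation. The occupied cells are determined by $X$, and there are at most $2Y/R$ of them. The expected loss is thus at most $2Y(r+r^2)/R\le Y/r$.

It follows that
$$\mathrm{opt}(G,H)\ge(1-1/r)L'-(2Rm+1)\eta-2Rm\sqrt{2r^3L}.$$
Since $2Rm\sqrt{2r^3L}\le L/r+2R^2m^2r^4$, we obtain
$$\mathrm{opt}(G,H)\ge(1-7/r)L-(2Rm+1)\eta-2R^2m^2r^4\ge(1-\varepsilon/2)L-2^{O(r^3)}\Delta .$$
As $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, this proves (11). □

For each fixed $\varepsilon<1/4$, a term linear in $\Delta$ is necessary in (11).

**Proposition 7.** *For every $m\ge1$ there are forests with $\Delta=2m$, $\mathrm{opt}\le2m+1$ and $\mathrm{lp}\ge5m/2$.*

**Proof.** Let $G$ be a spider with center $g$ and $2m$ legs of length two. Let $H$ be the disjoint union of a spider with $m$ such legs and a star with $2m$ leaves.

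If $g$ is mapped to the center of the smaller spider, at most one edge of the star is used. Otherwise, at most one leg of $G$ has both its edges selected. In both cases at most $2m+1$ edges are selected.

Now give weight $1/2$ to each of the following pieces:

- the first $m$ legs of $G$, mapped onto the smaller spider;
- the $2m$ edges at $g$, mapped onto the star;
- each outer edge of the last $m$ legs of $G$, these being mapped onto distinct outer edges of the smaller spider.

The resulting point lies in $Q$, satisfies (1) and has value $5m/2$. □

Theorem 6 also gives a bound for general graphs. Let $\gamma(G)=\max_{|S|\ge2}|E(S)|/(|S|-1)$ be the fractional arboricity of $G$.

**Corollary 8.** *For every $\varepsilon\in(0,1]$ and all graphs $G,H$ with at least one edge each,*
$$\mathrm{lp}(G,H)\le\gamma(G)\gamma(H)\big((1+\varepsilon)\,\mathrm{opt}(G,H)+C_\varepsilon\Delta\big).$$

**Proof.** By Edmonds [5], the forest polytope is described by $x\ge0$ and $x(E(S))\le|S|-1$ for nonempty $S$. So there is a random spanning forest $G_0$ that contains each edge of $G$ with probability $1/\gamma(G)$. Choose $H_0$ in the same way, independently. Restricting an optimal point to these forests shows that
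$$\mathbb E\,\mathrm{lp}(G_0,H_0)\ge\frac{\mathrm{lp}(G,H)}{\gamma(G)\gamma(H)} .$$
Apply Theorem 6, noting that neither $\mathrm{opt}$ nor $\Delta$ increases on passing to subgraphs. □

For two planar graphs of girth at least $g\ge3$, the factor $\gamma(G)\gamma(H)$ is at most $(g/(g-2))^2$.

## 6. Concluding remarks

Star and double-star facets extend to trees of unbounded diameter, and the facet question for (6) is settled. On two forests, all facets through the origin can be separated together. Adding the assignment constraints gives an asymptotically exact bound whenever $\Delta=o(\mathrm{opt})$, although the problem is NP-hard on trees.

We have not described all facets that miss the origin, and the conditions of Theorem 1 are only shown to be sufficient. Two further questions remain open. The first is whether the inequalities (10) with sibling terms can be separated in polynomial time, which would give an efficient strengthening of the oriented relaxation. The second is whether $C_\varepsilon$ can be made polynomial in $1/\varepsilon$.
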